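# VANISHING NOISE CAN DRIVE A DETERMINISTIC ACTOR DOWNHILL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Noise can enter a deterministic actor–critic method in three places: the states it visits, the action at which the actor reads the critic, and the targets of the critic. DDPG and TD3 use unequal widths in these places. On a hyperbolic attractor the target noise is known to bias the update only by its square, even where the action value has no gradient. We ask what unequal widths do elsewhere. We study the mean update, with an exact critic and discounted state weights, for bounded noise with a $C^1$ density whose widths shrink in a fixed proportion. Let $\alpha$ and $\beta$ be the discount rate divided by the rates at which the closed loop separates states and brings them together. For any $\alpha+\beta<1$ and any unequal widths we build a smooth invertible task on which the choice of actor prescribes the return and the limiting direction of training independently of each other. When the loop may fold, failure needs no tuning. For $\alpha<1/2$ we give an open set of one-dimensional tasks, with a linear actor, on which training leaves the unit disc of parameters from every initial point, although the return is nearly maximal at the centre and nearly minimal on the boundary. Conversely, equal widths give an exact gradient, and for smooth invertible loops and smooth resets with $\alpha+\beta>1$ the bias vanishes for any widths, without hyperbolicity. For widths at most $\epsilon$ and $\alpha+\beta<3$ it is $O(\epsilon^{\alpha+\beta-1})$, and this exponent is optimal.

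## 1 INTRODUCTION

DDPG [1] and TD3 [2] train a deterministic actor $\mu_\theta$ by moving its parameters along

$$\mathbb E_s\Big[\nabla_\theta\mu_\theta(s)^\top\,\nabla_aQ(s,a)\big|_{a=\mu_\theta(s)}\Big]. \tag{1}$$

The states $s$ are collected with an exploration noise. The critic $Q$ is fitted, in TD3, to targets that carry a second noise. The action at which the critic is differentiated carries none. A recent paper [3] shows that the true action value can have no gradient when the closed loop separates states faster than the discount forgets them, and it explains why the method survives. On a hyperbolic attractor, Eq. 1 over the states of the noiseless actor is proportional to the gradient of the return, up to the square of the target noise [3, Theorem 5]. This suggests that the widths of the noises affect only the variance of training, once they are small.

We show that they can decide its direction. Suppose two consecutive actions both move the state towards an edge, with the return rising gently up to the edge and falling steeply beyond it. The first action is judged by a critic that has averaged over the target noise of the second step. The second is judged at states that the exploration noise of the first step has scattered. The two actions see the edge through different amounts of blur, and so prefer different margins of safety. Since the margin depends only on their sum, one keeps pushing while the other keeps pulling. If the return has a cusp at the edge, both forces grow without bound as the noise is reduced, and they overwhelm every smooth cost of the actions (Section 3.1).

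Several neighbouring facts are known. The stochastic policy gradient tends to the deterministic one as the noise vanishes, under regularity conditions on a transition density [4]. Unstable dynamics make the value and the return rough, a repelling point already producing a cusp [5], and policy noise smooths them [6]. Updates that use one noisy policy throughout ascend the return of that policy [7, 8, 9, 10]. Actor updates can converge to poor policies when their state weights are wrong, because the behaviour policy differs from the target [11] or because the discount is omitted [12]. In our examples the discount is correct and all the policies involved converge to the same actor, yet the error diverges. The integration by parts that we use for the converse is standard in the theory of linear response, where folds are a familiar obstruction [13].

We work with the mean update for an exact critic, and with bounded noise whose widths shrink in a fixed proportion (Section 2). For unequal widths and $\alpha+\beta<1$, we construct a smooth invertible task on which the update is the gradient of the return plus a diverging multiple of an arbitrary vector field (Section 3.2). For unequal widths and $\alpha<1/2$, we find an open set of tasks with a fold on which training carries the best actor to nearly the worst (Section 3.3). We then show that equal widths are the only safe proportion, and that among smooth invertible loops $\alpha+\beta=1$ is the threshold at which the proportion stops mattering (Section 4).

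## 2 SETTING

A task consists of dynamics $s'=F(s,a)$ on $\mathbb R^{d_S}$ with actions in $\mathbb R^{d_A}$, a reward $r(s,a)$ and a reset density $p_0$. The discount is $\gamma\in(0,1)$. The parameter of the actor ranges over the closed unit ball $\Theta$ of $\mathbb R^{d_\theta}$, and functions of it are defined on a neighbourhood of $\Theta$. We write $\pi_w$ for the policy that plays $\mu_\theta(s)+w\zeta$, with an independent $\zeta$ at each step. Its action value is $Q^{\pi_w}$ and its discounted return from $p_0$ is $J_w(\theta)$. The return of the deployed actor is $J=J_0$.

**Assumption 1.** *$F$, $r$ and $(\theta,s)\mapsto\mu_\theta(s)$ are $C^1$ with bounded derivatives, and $r$ is bounded. The noise has zero mean, satisfies $\|\zeta\|\le1$, and has a $C^1$ density.*

**Training.** Let $s_t$ be the state of $\pi_\sigma$ at step $t$. The mean update is the gradient of the objective that the actor sees, with the states and the critic held fixed:

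$$\mathbf g(\theta)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\nabla_{\theta'}\,\mathbb E\Big[Q^{\pi_{\tilde\sigma}}\big(s_t,\mu_{\theta'}(s_t)+\hat\sigma\zeta\big)\Big]_{\theta'=\theta}. \tag{2}$$

The existence of these derivatives and the convergence of the sum are part of each result below. When $\hat\sigma=0$ and the critic has a bounded action-gradient, Eq. 2 is Eq. 1 with discounted state weights. We write the widths as

$$(\sigma,\hat\sigma,\tilde\sigma)=\epsilon\,(\kappa_-,\kappa_0,\kappa_+),\qquad \kappa_-,\kappa_0,\kappa_+\ge0,\qquad\max(\kappa_-,\kappa_0,\kappa_+)=1, \tag{3}$$

and call them *unequal* unless $\kappa_-=\kappa_0=\kappa_+$. The proportion is $(1,0,0)$ for DDPG, $(\frac12,0,1)$ for TD3 at its default settings, and $(0,0,1)$ for the update of [3]. By training we mean a solution of $\dot\theta=\mathbf g(\theta)$.

**Two rates.** For $\omega=(\theta,u)$, let $f_\omega(s)=F(s,\mu_\theta(s)+u)$ be the closed loop with its action displaced by $u$.

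**Assumption 2 (Smooth invertible loops).** *$F$, $r$ and $\mu$ have continuous bounded derivatives of orders one to four, and $p_0$ has integrable derivatives up to order three. For $u$ in a ball around zero, every $f_\omega$ is a diffeomorphism of $\mathbb R^{d_S}$. There are $\Lambda,\Gamma>1$ and $C$ such that, for every sequence of such $\omega$ and at every state,*

$$\big\|D(f_{\omega_{n-1}}\circ\dots\circ f_{\omega_0})\big\|\le C\Lambda^n,\qquad\big\|D(f_{\omega_{n-1}}\circ\dots\circ f_{\omega_0})^{-1}\big\|\le C\Gamma^n. \tag{4}$$

Here $\Lambda$ is the separation rate of [3], and $\Gamma$ bounds how fast the loop brings states together. They give two exponents,

$$\alpha=\frac{\log(1/\gamma)}{\log\Lambda},\qquad\beta=\frac{\log(1/\gamma)}{\log\Gamma}. \tag{5}$$

## 3 WHEN THE UPDATE IS NOT THE GRADIENT

### 3.1 Two views of one edge

We first describe the mechanism informally. Near a point that repels at rate $\Lambda$, the value can change like the power $\alpha$ of the distance. States that have been contracted at rate $\Gamma$ can pile up against an edge, with a discounted density of order $y^{\beta-1}$ at distance $y$ behind it. If the actions carry that edge a distance $v$ past the repelling point, the return changes by

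$$\Phi(v)\approx\int_0^vy^{\beta-1}(v-y)^\alpha\,dy\ \propto\ v^{\nu},\qquad\nu=\alpha+\beta. \tag{6}$$

Suppose two consecutive actions move $v$, with gains $c_1$ and $c_2$. In Eq. 2 the noise has width $\sigma$ before the step being updated, $\hat\sigma$ at that step and $\tilde\sigma$ after it. The two steps therefore read the slopes $\mathbb E\,\Phi'(v+\epsilon N_1)$ and $\mathbb E\,\Phi'(v+\epsilon N_2)$, with

$$N_1=N+c_1\kappa_0\zeta_1+c_2\kappa_+\zeta_2,\qquad N_2=N+c_1\kappa_-\zeta_1+c_2\kappa_0\zeta_2, \tag{7}$$

where $N$ collects the noise of the other steps. Raising one action and lowering the other, at fixed $v$, leaves $\Phi$ unchanged. The update in that direction is nevertheless the difference of the two slopes, which near $v=0$ is of order $\epsilon^{\nu-1}$.

### 3.2 The update can follow any vector field

**Theorem 1 (The return does not determine the update).** *Fix $\gamma$, rates $\Lambda,\Gamma>1$, a noise as in Assumption 1, unequal widths, and a number $\nu>\alpha+\beta$ with $\nu\ne1$. There is a $C^\infty$ task with $d_S=d_A=2$ that has the following property. For every $d_\theta$, every smooth $G:\Theta\to[-1,1]$ and every smooth vector field $X$ on $\Theta$, there are a smooth actor and a constant $c>0$ such that Assumptions 1 and 2 hold with the rates $\Lambda,\Gamma$ and, for all small $\epsilon$ and all $\theta\in\Theta$,*

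$$J(\theta)=J_\epsilon(\theta)=G(\theta),\qquad\mathbf g(\theta)=(1-\gamma)\big[\nabla J(\theta)+c\,\epsilon^{\nu-1}X(\theta)\big] \tag{8}$$

*(proof in Appendix A.1).*

When $\alpha+\beta<1$ we may take $\nu<1$. After a rescaling of time, training then converges to the flow of $X$ as $\epsilon\to0$. The choice $X=-\nabla G$ makes it gradient descent, and other choices make it cycle or follow any smooth chaotic flow. The return is smooth, and adding noise to the actor leaves it unchanged, so the drift cannot be read as ascent on a smoothed return.

### 3.3 On an open set of tasks the actor is expelled

The actor of Theorem 1 is built to keep $v=0$ at every parameter. If the return has a ridge at $v=0$, training brings the actor there by itself. A quadratic fold of the loop piles states against an edge with a density of order $y^{-1/2}$, and it persists under perturbation. It plays the role of $\beta=1/2$.

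**Theorem 2 (Expulsion from the optimum).** *Fix $\gamma$ and $\Lambda$ with $\gamma\sqrt\Lambda>1$, that is $\alpha<1/2$. Fix a noise as in Assumption 1, unequal widths, and $\eta>0$. There are a $C^\infty$ task $(F^\circ,r^\circ,p^\circ)$ with $d_S=d_A=1$ and $F^\circ(x,a)=f^\circ(x)+a$, a linear actor $\mu_\theta=\theta_1\chi_1+\theta_2\chi_2$, a compact interval $Z_0$ carrying $p^\circ$, and $\delta,\epsilon_0,c,T>0$ with the following property. Let $(F,r,p_0)$ be any task with $p_0$ carried by $Z_0$ and*

$$\|F-F^\circ\|_{C^2}\le\delta,\qquad\|r-r^\circ\|_{C^1}\le\delta,\qquad\|p_0-p^\circ\|_\infty\le\delta .$$

*(a) Its return satisfies $\big|J(\theta)+\|\theta\|^2\big|\le\eta$ on the unit disc $\Theta$.*

*(b) For $0<\epsilon\le\epsilon_0$ the update $\mathbf g$ is continuous on $\Theta$, and no solution of $\dot\theta=\mathbf g(\theta)$ stays in $\Theta$ for a time longer than $T$.*

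*(c) Until it leaves $\Theta$, each solution moves towards a strip of width $O(\epsilon)$ and remains there once it has arrived. In the strip one coordinate increases at speed at least $c\,\epsilon^{\alpha'-1/2}$, where $\alpha'=\alpha+O(\delta)<1/2$ depends on the task.*

*(Proof in Appendix A.2.)*

The range of the return on $\Theta$ is at most $1+2\eta$, and training started at the best actor loses at least $1-2\eta$ of it. The action moves the state at every step, the critic is exact, and the lower bound on the speed grows as the noise is reduced.

## 4 WHEN THE UPDATE IS THE GRADIENT

### 4.1 Equal widths

With equal widths the two variables of Eq. 7 coincide, and Eq. 2 is the classical stochastic policy gradient [7, 8, 10]. We record this known fact in the form we need.

**Proposition 1.** *Under Assumption 1, if $\sigma=\hat\sigma=\tilde\sigma=\epsilon>0$, then $\mathbf g=(1-\gamma)\nabla J_\epsilon$. Training within $\Theta$ lowers $J$ by at most $2\sup_\Theta|J_\epsilon-J|$, which tends to zero with $\epsilon$ (proof in Appendix B.1).*

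Together with Theorem 2, this singles out one proportion. At every discount, the loss that training can cause vanishes with the noise on every task of Assumption 1 if and only if the three widths are equal. Matching the exploration noise to the target noise is not enough, since $(1,0,1)$ is unequal. The actor must also read the critic at a noisy action.

### 4.2 Any widths, when $\alpha+\beta>1$

A change of the action at step $t$ affects the mean reward at step $T$. It can be followed forwards to the reward, at a cost $\Lambda^{T-t}$, or moved onto the density of the state, at a cost $\Gamma^t$. The discount pays for the smaller of the two when $\alpha+\beta>1$, a condition of the same form as Young's for integrating one rough function against another [14]. To compare the different noises that different steps see, we need such a bound for changes at three steps at once.

**Theorem 3 (The bias without hyperbolicity).** *Let Assumptions 1 and 2 hold with $\alpha+\beta>1$. Then $\nabla J$ and $\mathbf g$ exist and, uniformly in $\theta\in\Theta$, in the proportion of the widths and in small $\epsilon$,*

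$$\big\|\mathbf g-(1-\gamma)\nabla J\big\|\le C\begin{cases}\epsilon^{\alpha+\beta-1},&\alpha+\beta<3,\\ \epsilon^2\log(1/\epsilon),&\alpha+\beta=3,\\ \epsilon^2,&\alpha+\beta>3\end{cases} \tag{9}$$

*(proof in Appendix B.2).*

Training therefore increases the return wherever $\|\nabla J\|$ exceeds a constant multiple of this bound. Since Theorem 1 allows every $\nu>\alpha+\beta$, the exponent in the first line cannot be raised for any unequal widths. For a given $\alpha<1$, the value of $\Gamma$ places a loop on either side of the threshold. A diagnostic that measures separation alone, such as the two-copy test of [3], does not decide which side it is on.

## 5 CONCLUSION

For smooth invertible loops and unequal widths, the mean update converges to the gradient of the return when $\alpha+\beta>1$, and can converge in direction to any vector field when $\alpha+\beta<1$. With a fold and $\alpha<1/2$, it carries the best actor to nearly the worst on an open set of tasks. Equal widths remove the effect on every task.

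We have not settled the case $\alpha+\beta=1$, and Theorem 3 does not cover folds or relu actors. Our results concern the mean update and bounded noise with a density, and leave out sampling error and a learned critic. The task medians of the exponent that [3, Table 1] measures at $\gamma=0.99$, on agents whose copies part, all lie below $1/2$. Whether those agents undergo the drift described here is an empirical question that we have not tested.

## REFERENCES

[1] T. P. Lillicrap et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.

[2] S. Fujimoto, H. van Hoof, and D. Meger. Addressing function approximation error in actor-critic methods. *ICML*, 2018.

[3] Anonymous. Deterministic actor–critic without an action-gradient. Under review, *ICLR*, 2027.

[4] D. Silver, G. Lever, N. Heess, T. Degris, D. Wierstra, and M. Riedmiller. Deterministic policy gradient algorithms. *ICML*, 2014.

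[5] T. Wang, S. Herbert, and S. Gao. Fractal landscapes in policy optimization. *NeurIPS*, 2023.

[6] T. Wang, S. Herbert, and S. Gao. Mollification effects of policy gradient methods. *ICML*, 2024.

[7] R. S. Sutton, D. McAllester, S. Singh, and Y. Mansour. Policy gradient methods for reinforcement learning with function approximation. *NeurIPS*, 1999.

[8] N. Heess et al. Learning continuous control policies by stochastic value gradients. *NeurIPS*, 2015.

[9] A. Montenegro, M. Mussi, A. M. Metelli, and M. Papini. Learning optimal deterministic policies with stochastic policy gradients. *ICML*, 2024.

[10] H. Na and D. Lee. Soft deterministic policy gradient with Gaussian smoothing. arXiv:2605.06228, 2026.

[11] E. Imani, E. Graves, and M. White. An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*, 2018.

[12] C. Nota and P. S. Thomas. Is the policy gradient a gradient? *AAMAS*, 2020.

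[13] V. Baladi. Linear response, or else. *Proceedings of the ICM*, 2014. arXiv:1408.2937.

[14] L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67:251–282, 1936.

## A PROOFS OF SECTION 3

### A.1 Proof of Theorem 1

Put $\beta'=\nu-\alpha>\beta$ and $q=\Gamma^{\beta-\beta'}\in(0,1)$, so that

$$\gamma\Lambda^\alpha=1,\qquad\gamma q\,\Gamma^{\beta'}=1. \tag{10}$$

**The dynamics.** The state is $(x,y)$ and the action is $(a,b)$. The coordinate $y$ is a clock, $y\mapsto y+1$. We call $[n,n+\frac12]$ slot $n$, and write $y=n+\lambda$ there. We define the task and the actor slot by slot, and interpolate between slots with the integer translates of one smooth partition function. The trajectories from the reset never leave the slots.

Let $\mathrm{sat}$ be smooth, equal to the identity on $[-2,2]$ and constant near each of $\pm\infty$. The coordinate $x$ moves by

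$$x\mapsto\phi_-(x)\quad(n<0),\qquad x\mapsto x+c_n\,\mathrm{sat}(a)\quad(0\le n\le3),\qquad x\mapsto\phi_+(x)\quad(n\ge4).$$

Here $c_0=c_3=1$, and $c_1,c_2\ge1$ are chosen in the last step. The maps $\phi_\pm$ are smooth, with derivative in $[1/\Gamma,\Lambda]$ and equal to one outside a bounded set. They satisfy $\phi_-(x)=x/\Gamma$ for $|x|\le2\Gamma$ and $\phi_+(x)=\Lambda x$ for $|x|\le1$.

**The reset.** Let $\chi$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$. Draw three independent variables:

- an integer $\tau\ge1$, with probability $(1-q)q^{\tau-1}$;
- a phase $\lambda$, with a smooth density supported in $(0,\frac12)$;
- a number $z\in[1,2\Gamma]$, with density $p(z)$ proportional to $z^{\beta'-1}[\chi(z/\Gamma)-\chi(z)]$.

The initial state is $(-z,-\tau+\lambda)$. Its density is smooth, with integrable derivatives. The trajectory reaches slot 0 at step $\tau$, with $x=-\Gamma^{-\tau}z$.

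**The reward.** Let $U$ be smooth away from zero, equal to $x_+^\alpha$ for $x\le\Lambda$, and constant for large $x$. By Eq. 10 the function $\varrho=U-\gamma\,U\circ\phi_+$ vanishes for $x\le1$. It is therefore smooth, and by telescoping

$$\sum_{n\ge0}\gamma^n\varrho\big(\phi_+^n(x)\big)=U(x). \tag{11}$$

The reward is $\mathrm{sat}(b)/\mathbb E\gamma^\tau$ in slot 0, it is $\mathrm{sat}(b)\varrho(x)$ in the slots $n\ge4$, and it is zero in the others.

**The actor.** Let $e_1,\dots,e_{d_\theta}$ be smooth functions of $\lambda$ that have zero mean and are orthonormal under its law. Set

$$H(\theta,\lambda)=h\sum_j\theta_je_j(\lambda),\qquad A(\theta,\lambda)=h'\sum_jX_j(\theta)e_j(\lambda),$$

with $h,h'\ne0$ so small that $|H|,|A|\le1$ on $\Theta$. Averaging over $\lambda$ gives

$$\mathbb EA=0,\qquad\mathbb E\nabla_\theta A=0,\qquad\mathbb E[A\,\nabla_\theta H]=hh'X. \tag{12}$$

The actor plays $(0,G(\theta))$ in slot 0, $(H/c_1,0)$ in slot 1, $(-H/c_2,0)$ in slot 2, $(0,A)$ in the slots $n\ge4$, and zero elsewhere. For small $\epsilon$, every action stays where $\mathrm{sat}$ is the identity.

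The Jacobian of each $f_\omega$ is triangular. Its diagonal entries are $1$ and a number in $[1/\Gamma,\Lambda]$, and its remaining entry is bounded. In a product of $n$ such matrices the off-diagonal entry is at most $C\sum_{j<n}\Lambda^j\le C\Lambda^n$, and the same argument with $\Gamma$ applies to the inverses. Assumption 2 follows.

**An exact power law.** Define $\Phi(v)=\mathbb E\big[\gamma^{\tau+4}U(v-\Gamma^{-\tau}z)\big]$. By Eq. 10, for $y>0$,

$$\sum_{t\ge1}(\gamma q\Gamma)^tp(\Gamma^ty)\ \propto\ y^{\beta'-1}\sum_{t\ge1}\big[\chi(\Gamma^{t-1}y)-\chi(\Gamma^ty)\big]=y^{\beta'-1}\chi(y).$$

Hence, for $v\le1$ and a constant $K>0$,

$$\Phi(v)=\mathrm{const}\cdot\int_0^{v_+}y^{\beta'-1}(v-y)^\alpha\,dy=K\,v_+^\nu. \tag{13}$$

The contribution to $\Phi$ of each value of $\tau$ is smooth, being a convolution with a smooth density, and it is nondecreasing for $v\le1$. By Tonelli's theorem the derivatives of these contributions add up to $\Phi'(v)=K\nu v^{\nu-1}\mathbf 1_{v>0}$, for $v\le1$ and $v\ne0$.

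**The return.** The actions of the actor in slots 1 and 2 cancel. The state thus enters slot 4 at $x=v-\Gamma^{-\tau}z$, where $v$ is the total displacement due to the noise in slots 0 to 3. This $v$ is independent of $(\tau,z,\lambda)$. The later noises affect only $b$, and they have zero mean. By Eq. 11 the return is $G(\theta)+\mathbb EA\cdot\mathbb E\Phi(v)$, which equals $G(\theta)$ at every small width, including zero.

**The update.** Sort the terms of Eq. 2 by the slot that the state occupies. In slot 0 the parameter $\theta'$ affects only the current reward, and these terms add up to $\nabla G$. In a slot $n\ge4$ it again affects only the current reward. These terms vanish by Eq. 12, because $x$ is independent of $\lambda$ there.

In slots 1 and 2, the parameter $\theta'$ adds $\pm[H(\theta',\lambda)-H(\theta,\lambda)]$ to $v$. Let $\xi_n$ be the first coordinate of the noise in slot $n$. The noise contributes $\epsilon N_1$ to $v$ in the terms of slot 1 and $\epsilon N_2$ in those of slot 2, where

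$$N_1=\kappa_-\xi_0+c_1\kappa_0\xi_1+c_2\kappa_+\xi_2+\kappa_+\xi_3,\qquad N_2=\kappa_-\xi_0+c_1\kappa_-\xi_1+c_2\kappa_0\xi_2+\kappa_+\xi_3 .$$

Each $N_i$ involves all three widths, so it is bounded and has a bounded density. The moment $m(N_i)=\mathbb E[N_i^{\nu-1}\mathbf 1_{N_i>0}]$ is therefore finite, and the terms of Eq. 2 are absolutely summable. Eqs. 12 and 13 give

$$\frac{\mathbf g}{1-\gamma}=\nabla G+hh'K\nu\,\big[m(N_1)-m(N_2)\big]\,\epsilon^{\nu-1}X. \tag{14}$$

**Choosing the gains.** Suppose first that $\kappa_+\ne\kappa_0$. Take $c_1=1$ and let $c_2\to\infty$. Then

$$N_1/c_2=\kappa_+\xi_2+Y_1/c_2,\qquad N_2/c_2=\kappa_0\xi_2+Y_2/c_2,$$

where the $Y_i$ are bounded, independent of $\xi_2$, and do not depend on $c_2$.

For $\kappa>0$ we have $m(\kappa\xi_2+Y/c_2)\to\kappa^{\nu-1}m(\xi_2)\in(0,\infty)$, because $\xi_2$ has a bounded density and translation is continuous in $L^1_{\rm loc}$. If one of $\kappa_+,\kappa_0$ is zero, the corresponding $Y_i$ contains the other width. It then has zero mean and a bounded density, and $m(Y_i/c_2)=c_2^{1-\nu}m(Y_i)$ tends to $0$ or to $\infty$. Since $\nu\ne1$, the two limits differ in every case. By homogeneity, $m(N_1)\ne m(N_2)$ for large $c_2$.

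If $\kappa_+=\kappa_0$, then $\kappa_-\ne\kappa_0$, and the same argument applies with $c_2=1$ and $c_1\to\infty$. The gains do not depend on $G$ or $X$. Choosing the sign of $h'$ makes the coefficient in Eq. 14 positive. ∎

### A.2 Proof of Theorem 2

**The reference task.** Since the widths are unequal, we can choose $k\in\{1,2\}$ with

$$k(\kappa_0-\kappa_-)+\kappa_+-\kappa_0\ne0. \tag{15}$$

Fix $L\ge100\Lambda$ with $(\Lambda-1)L\ge2$, and take four disjoint intervals

$$Z_0=o_0+[-5,5],\quad Z_1=o_1+[-30,30],\quad Z_2=o_2+[-30,30],\quad Z_3=[-\Lambda L-2,\Lambda L+2].$$

On the first three, set

$$f^\circ(o_0+\xi)=o_1-\xi^2,\qquad f^\circ(o_1+\xi)=o_2+\xi,\qquad f^\circ(o_2+\xi)=k\xi .$$

On $Z_3$ let $f^\circ$ be smooth, odd and nondecreasing, equal to $\Lambda x$ for $|x|\le L$ and to $\Lambda L+1$ for $x\ge L+1$. The density $p^\circ$ is smooth, supported in $Z_0$ and positive on $o_0+[-4,4]$. The feature $\chi_i$ equals one on $Z_i$ and zero on the other three intervals.

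Let $\varrho$ be smooth and nondecreasing, with $\varrho'$ supported in $[1,L]$ and $\varrho'\ge1$ on $[2,L-1]$. For $|a|\le2$ the reward is zero on $Z_0$, is $-\gamma^{-i}a^2$ on $Z_i$ for $i=1,2$, and is

$$r^\circ(x,a)=-\eta_0\big[\varrho(x)+\lambda\varrho(-x)\big]\qquad\text{on }Z_3 .$$

All these functions are extended smoothly to bounded functions with bounded derivatives.

We choose $\lambda$, $\eta_0$, $\delta$ and $\epsilon_0$ small, in that order. Until the last step, the constants $c$, $C$ and those in $O(\cdot)$ and $\asymp$ depend on none of these four numbers, nor on $\theta$, $\epsilon$ or the perturbed task.

A trajectory lies in $Z_t$ at the steps $t=0,1,2$. It has $|x_3|\le60$ and stays in $Z_3$ afterwards. Hence $J=-\|\theta\|^2+O(\eta_0+\delta)$, which proves (a).

The parameter $\theta_i$ acts at step $i$ only. Therefore $\mathbf g_i=(1-\gamma)\,\partial_{\theta_i}J^{(i)}$, where $J^{(i)}$ is the expected return with the noises $u_t=\epsilon\kappa_{t,i}\zeta_t$. Here $\kappa_{t,i}$ is $\kappa_-$, $\kappa_0$ or $\kappa_+$ according as $t<i$, $t=i$ or $t>i$. We first fix these noises, and average over them afterwards.

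**The edge.** Write $x_3=H(\xi)$ for the trajectory from $x_0=o_0+\xi$. As a function of $(\xi,\theta,u_0,u_1,u_2)$, it is within $C\delta$ in $C^2$ of

$$k(-\xi^2+u_0+\theta_1+u_1)+\theta_2+u_2 .$$

Thus $H''\in[-5,-1]$ and $\partial_{\theta_i}H\in[\frac12,3]$, and $H$ has a single maximum $h$, attained at a point $\xi^*\in[-1,1]$.

Put $y=h-H(\xi)$. Then $y/(\xi-\xi^*)^2\in[\frac12,\frac52]$ and $|H'(\xi)|\asymp\sqrt y$. The image of the measure $p_0\,\partial_{\theta_i}H\,d\xi$ under $\xi\mapsto y$ therefore has a density $\pi_i$ with

$$\pi_i(y)\le Cy^{-1/2}\quad(y>0),\qquad\pi_i(y)\ge cy^{-1/2}\quad(0<y\le4). \tag{16}$$

By the envelope theorem, the gradient of $h$ in $(\theta_1,\theta_2,u_0,u_1,u_2)$ is $(k,1,k,k,1)+O(\delta)$.

**The repelling point.** For small $u$, the inverse branch of $F(\cdot,u)$ near zero is a contraction of $[-\frac12,\frac12]$ into itself. There is thus a unique sequence $q_n$ in this interval with $q_{n+1}=F(q_n,u_{3+n})$. Let $q^*$ be the fixed point obtained without noise, and put

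$$\Lambda'=\partial_xF(q^*,0),\qquad\alpha'=\frac{\log(1/\gamma)}{\log\Lambda'},\qquad\nu=\alpha'+\tfrac12 .$$

For small $\delta$, the exponent $\alpha'$ stays in a compact subset of $(0,\frac12)$. We have

$$q_{n+1}-q^*=\Lambda(q_n-q^*)+u_{3+n}+O\big(\delta|q_n-q^*|+\delta\epsilon\big).$$

Solving backwards gives $|q_n-q^*|\le C\epsilon$ and $q_0-q^*=-\sum_{j\ge0}\Lambda^{-j-1}u_{3+j}+O(\delta\epsilon)$.

**The gap.** Let $v=h-q_0$, and let $\rho(\theta)$ be its value without noise. Then $\rho=k\theta_1+\theta_2+O(\delta)$ in $C^1$, so that $|\rho|\le3$ and $|v|\le4$. The last two steps give

$$v=\rho(\theta)+\epsilon N_i+O(\delta\epsilon),\qquad N_i=\sum_{t\ge0}c_t\kappa_{t,i}\zeta_t, \tag{17}$$

with $c_0=c_1=k$, $c_2=1$ and $c_{3+j}=\Lambda^{-j-1}$.

At least one of $u_0,u_i,u_3$ has width $\epsilon$. With the other noises fixed, $v$ is an increasing function of that one, with derivative at least $c$. Hence $v$ has a density bounded by $C/\epsilon$.

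**The slope of the value.** Let $x_3=q_0+z$, with $z\ne0$ and $|x_3|\le60$. Define

$$m_n=\prod_{j<n}\partial_xF(x_{3+j},u_{3+j}),\qquad W(z)=\sum_{n\ge0}\gamma^nm_n\,\partial_xr(x_{3+n},u_{3+n}).$$

Let $n_*$ be the last $n$ for which $x_3,\dots,x_{3+n}$ all lie in $[-L,L]$, and put $z_n=x_{3+n}-q_n$.

For $n<n_*$, the ratios $z_{n+1}/z_n$ and $m_{n+1}/m_n$ are within $\delta$ of $\Lambda$. By the mean value theorem they differ from each other by $O(|z_n|)$, and from $\Lambda'$ by $O(|z_n|+\epsilon)$. The $|z_n|$ grow geometrically up to $|z_{n_*}|\asymp1$, so their sum is bounded. It follows that

$$m_{n_*}\asymp1/|z|,\qquad\log(1/|z|)=n_*\big(\log\Lambda'+O(\epsilon)\big)+O(1).$$

With $\Omega(z)=\gamma^{n_*}/|z|$, this gives

$$c\,|z|^{\alpha'-1+C\epsilon}\le\Omega(z)\le C\,|z|^{\alpha'-1-C\epsilon}. \tag{18}$$

The terms $\gamma^nm_n$ grow geometrically up to $n_*$, because $\gamma(\Lambda-\delta)>1$. Two steps later the state is in the flat part of $f^\circ$, where it remains and where $|\partial_xF|\le\delta$. Therefore

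$$\sum_{n\ge0}\gamma^n|m_n|\le C\,\Omega(z). \tag{19}$$

The derivative $\partial_xr^\circ(x_{3+n})$ is nonzero only if $n\le n_*$ and $|x_{3+n}|\ge1$, and then $x_{3+n}$ has the sign of $z$. The contributions of $r^\circ$ to $W$ thus all have the same sign. At the first $n$ with $|x_{3+n}|\ge2$, we have $|x_{3+n}|\le L-1$ and $n_*-n\le C$. This single term is at least $c\eta_0\Omega$ in size when $z>0$, and at least $c\eta_0\lambda\Omega$ when $z<0$.

By Eq. 19, the contribution of $r-r^\circ$ is at most $C\delta\Omega$. Taking $\delta$ small compared with $\eta_0\lambda$, we obtain

$$-W(z)\asymp\eta_0\,\Omega(z)\quad(z>0),\qquad W(z)\asymp\eta_0\lambda\,\Omega(z)\quad(z<0). \tag{20}$$

**Averaging over the reset.** Since $z=v-y$, the rewards from step 3 on contribute to the derivative in $\theta_i$ the amount

$$\gamma^3\int\pi_i(y)\,W(v-y)\,dy=\eta_0(-P+\lambda M).$$

Here $P\ge0$ comes from $y<v$ and $M\ge0$ from $y>v$. In particular $P=0$ when $v\le0$. Eqs. 16, 18 and 20 give

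$$P,\ M,\ \int\pi_i(y)\,\Omega(v-y)\,dy\ \le\ C|v|^{\nu-1-C\epsilon}, \tag{21}$$

$$P\ge c\,v^{\nu-1+C\epsilon}\quad(v>0),\qquad M\ge c\,|v|^{\nu-1+C\epsilon}\quad(v<0). \tag{22}$$

For Eq. 21, rescale $y$ by $|v|$ in $\int_0^\infty y^{-1/2}|v-y|^{\alpha'-1-C\epsilon}dy$. This integral converges because $0<\alpha'-C\epsilon<\frac12$. For Eq. 22, keep only the range $0<y<|v|$.

**Averaging over the noise.** Put $\ell=\max(|\rho|,\epsilon)$, and note that $\ell^{\pm C\epsilon}\asymp1$. Let $\bar P_i$ and $\bar M_i$ be the means of $P$ and $M$ under the noises of $J^{(i)}$. By Eq. 17, $|v-\rho|\le C\epsilon$. If $|\rho|\ge2C\epsilon$ then $|v|\asymp\ell$, and otherwise we use the bound $C/\epsilon$ on the density of $v$. In both cases the mean of the right side of Eq. 21 is at most $C\ell^{\nu-1}$, so that

$$\bar P_i,\ \bar M_i\le C\ell^{\nu-1}. \tag{23}$$

The bounds in Eq. 19 and in the last term of Eq. 21, and their means, also hold for a slightly larger discount $\gamma_1<1$, with the corresponding exponent. Hence $\gamma^n\mathbb E|m_n|\le C_\epsilon(\gamma/\gamma_1)^n$, uniformly on $\Theta$. The series for $J^{(i)}$ can therefore be differentiated term by term, and $\mathbf g$ is continuous. Adding the rewards of steps 1 and 2, whose noises have zero mean, gives

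$$\frac{\mathbf g_i}{1-\gamma}=-2\theta_i+O(\delta)+\eta_0\big(-\bar P_i+\lambda\bar M_i\big). \tag{24}$$

**The two margins.** Let $\zeta_{\max}>0$ be the upper end of the support of the noise. The essential supremum of $N_i$ is $w_i=\zeta_{\max}\sum_tc_t\kappa_{t,i}$, and $w_1\ne w_2$ by Eq. 15. Let $j$ be the index of the larger one and $j'$ that of the smaller. Put $\Delta=(w_j-w_{j'})/4$ and $\bar w=(w_1+w_2)/2$. Take $\delta$ so small that the error in Eq. 17 is at most $\Delta\epsilon$. We have three estimates.

(i) If $\rho\ge-\bar w\epsilon$, then $\bar P_j\ge c\ell^{\nu-1}$. Indeed, the event $N_j>w_j-\Delta/2$ has a fixed positive probability. On it $0<v\le C\ell$, and Eq. 22 applies.

(ii) If $\rho\le-\bar w\epsilon$, then $\bar P_{j'}=0$ and $\bar M_{j'}\ge c\ell^{\nu-1}$. Indeed, under the noises of $J^{(j')}$ we have $-C\ell\le v\le-\Delta\epsilon$ almost surely.

(iii) If $\rho\le-(w_j+2\Delta)\epsilon$, then also $\bar P_j=0$, for the same reason.

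**The flow.** Along a solution in $\Theta$, Eq. 24 gives

$$\frac{\dot\rho}{1-\gamma}=-2\rho+O(\delta)+\eta_0\sum_{i=1,2}\partial_i\rho\,\big(-\bar P_i+\lambda\bar M_i\big),$$

where $\partial_i\rho\in[\frac12,3]$. Recall that $\ell^{\nu-1}\ge\frac13$.

Choose $\lambda$ so small that, by Eq. 23, the terms with $\bar M_i$ add up to at most half of the lower bound on $\partial_j\rho\,\bar P_j$ given by (i). Then fix $\eta_0$ as (a) requires, and take $\delta$ and $\epsilon_0$ small compared with $\eta_0\lambda$. Estimates (i) to (iii) yield a constant $c'>0$, independent of $\epsilon$ and of the task, such that

$$\dot\rho\le-c'\quad\text{if }\rho\ge-\bar w\epsilon,\qquad\qquad\dot\rho\ge c'\quad\text{if }\rho\le-(w_j+2\Delta)\epsilon .$$

A solution that stays in $\Theta$ therefore enters the strip $-(w_j+2\Delta)\epsilon\le\rho\le-\bar w\epsilon$ within a bounded time, and it cannot leave the strip while it is in $\Theta$. In the strip $\ell\asymp\epsilon$, so (ii) and Eq. 24 give

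$$\frac{\dot\theta_{j'}}{1-\gamma}\ge-3+c\,\eta_0\lambda\,\epsilon^{\nu-1}.$$

Since $\nu-1=\alpha'-\frac12<0$, the right side is at least $\frac12c\eta_0\lambda\epsilon^{\nu-1}$ for small $\epsilon$. The solution leaves $\Theta$ within a further time $O(\epsilon^{1-\nu})$. This proves (b) and (c). ∎

## B PROOFS OF SECTION 4

### B.1 Proof of Proposition 1

Let $\varphi_\epsilon$ be the density of $\epsilon\zeta$, and let step $t$ use its own parameter $\theta_t$. The mean reward at step $T$ is the integral of

$$r(s_T,a_T)\prod_{t\le T}\varphi_\epsilon\big(a_t-\mu_{\theta_t}(s_t)\big)$$

over $s_0\sim p_0$ and the actions, the states being functions of these variables. It is $C^1$, and its gradient in each $\theta_t$ is at most $C\|\nabla\varphi_\epsilon\|_{L^1}\le C/\epsilon$. The sum over $t\le T$ of these gradients, weighted by $\gamma^T$, therefore converges absolutely and uniformly. Summing first over $t$ gives $\nabla J_\epsilon$, and summing first over $T$ gives $\mathbf g/(1-\gamma)$.

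Thus $J_\epsilon$ does not decrease along training, which gives the bound on the loss. Finally, by Assumption 1, $|J_\epsilon-J|\le C\sum_T\gamma^T\min(1,\epsilon L^T)$ for some constant $L$, and this tends to zero. ∎

### B.2 Proof of Theorem 3

Write $\partial_t$ for a derivative in $\omega_t$ along a unit direction. Repeated indices and different directions are allowed.

**Lemma 1 (Derivatives of a composition).** *Let $x_{n+1}=\phi(x_n,\omega_n)$, where $\phi$ has bounded derivatives of orders one to three. Suppose every product of $n$ consecutive Jacobians $\partial_x\phi$ has norm at most $C\Lambda^n$, with $\Lambda>1$. If $\psi$ has bounded derivatives of orders one to three, then for $1\le i\le3$,*

$$\big\|\partial_{t_1}\cdots\partial_{t_i}\,\psi(x_n,\omega_n)\big\|\le C\prod_{l=1}^i\Lambda^{n-t_l}. \tag{25}$$

*Proof.* By the chain rule, it suffices to prove the bound for the pair $(x_n,\omega_n)$. It holds for $\omega_n$, whose only nonzero derivative has $i=1$ and $t_1=n$. For $x_n$ and $i=1$ it is the hypothesis on the Jacobians.

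Let $i\ge2$, assume the bound at lower orders, and write $\partial=\partial_{t_1}\cdots\partial_{t_i}$. Then $\partial x_{m+1}=\partial_x\phi\;\partial x_m+E_m$. The remainder $E_m$ is a sum of derivatives of $\phi$ of order at least two, applied to lower-order derivatives of $(x_m,\omega_m)$. Hence $\|E_m\|\le C\prod_l\Lambda^{m-t_l}$, and

$$\|\partial x_n\|\le C\sum_{m<n}\Lambda^{n-m}\prod_l\Lambda^{m-t_l}=C\prod_l\Lambda^{n-t_l}\sum_{m<n}\Lambda^{-(i-1)(n-m)} .$$

The last sum is bounded. ∎

Let $R_T(\omega_0,\dots,\omega_T)$ be the mean over the reset of the reward at step $T$, when step $t$ uses $\omega_t=(\theta_t,u_t)$. Put $b_T(t)=\min(\Gamma^t,\Lambda^{T-t})$.

**Lemma 2 (Changes at several steps).** *Under Assumption 2, for $1\le i\le3$ and $t_1,\dots,t_i\le T$,*

$$\big|\partial_{t_1}\cdots\partial_{t_i}R_T\big|\le C\prod_{l=1}^ib_T(t_l). \tag{26}$$

*Proof.* For fixed $T$, the derivatives of $R_T$ are integrals of $p_0$ against bounded functions. By approximation, it suffices to treat a smooth compactly supported $p_0$, with a constant proportional to $\|p_0\|_{W^{3,1}}$.

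Let $\tau$ be the least $t$ with $\Gamma^t\ge\Lambda^{T-t}$, and write

$$R_T=\int p_\tau(y)\,\Psi(y)\,dy .$$

Here $p_\tau$ is the density of the state at step $\tau$, and depends only on $\omega_0,\dots,\omega_{\tau-1}$. The function $\Psi(y)$ is the reward at step $T$ from the state $y$ at step $\tau$, and depends only on $\omega_\tau,\dots,\omega_T$. It is bounded, and by Lemma 1 its derivatives are at most $C\prod_l\Lambda^{T-t_l}$.

Let $g(\cdot,\omega)=f_\omega^{-1}$. By Eq. 4 and the inverse function theorem, $g$ has bounded derivatives of orders one to four. The function $\mathcal L=\log|\det\partial_yg|$ thus has bounded derivatives of orders one to three. With $y_\tau=y$ and $y_j=g(y_{j+1},\omega_j)$,

$$p_\tau(y)=p_0(y_0)\exp\sum_{j<\tau}\mathcal L(y_{j+1},\omega_j).$$

Apply Lemma 1 to this backward recursion, with the rate $\Gamma$. The derivatives of $y_j$ and of $\mathcal L(y_{j+1},\omega_j)$ are at most $C\prod_l\Gamma^{t_l-j}$. These bounds are summable over $j\ge0$, so that

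$$\big|\partial_{t_1}\cdots\partial_{t_i}p_\tau(y)\big|\le C\prod_l\Gamma^{t_l}\ \Big|\det\frac{\partial y_0}{\partial y}\Big|\ \sum_{m\le3}\|D^mp_0(y_0)\| .$$

Changing variables from $y$ to $y_0$ bounds the $L^1$ norm by $C\prod_l\Gamma^{t_l}\,\|p_0\|_{W^{3,1}}$.

Each derivative of $R_T$ falls on $p_\tau$ if $t_l<\tau$, and on $\Psi$ otherwise. By the choice of $\tau$, the resulting factor is $b_T(t_l)$ in both cases. ∎

*Proof of Theorem 3.* **Both quantities as double series.** Define $\Lambda_*>1$ by $1/\log\Lambda_*=1/\log\Lambda+1/\log\Gamma$. Summing the two geometric parts of $b_T$ gives

$$\sum_{t\le T}b_T(t)\le C\Lambda_*^T,\qquad\gamma=\Lambda_*^{-(\alpha+\beta)}. \tag{27}$$

Let $\psi_{T,t}(u)$ be the gradient of $R_T$ in $\theta_t$, with every parameter equal to $\theta$ and with the displacements $u=(u_0,\dots,u_T)$. Lemma 2 gives $\|\psi_{T,t}\|\le Cb_T(t)$. Since $\gamma\Lambda_*<1$, the series for $J$ and the series for each term of Eq. 2 can be differentiated term by term. The results converge absolutely and uniformly:

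$$\nabla J=\sum_T\gamma^T\sum_{t\le T}\psi_{T,t}(0),\qquad\frac{\mathbf g}{1-\gamma}=\sum_T\gamma^T\sum_{t\le T}\mathbb E\,\psi_{T,t}\big(u^{(t)}\big).$$

The noise $u^{(t)}$ has width $\sigma$ before step $t$, width $\hat\sigma$ at that step and width $\tilde\sigma$ after it.

**Comparing the terms.** Every entry of $u^{(t)}$ has zero mean and norm at most $\epsilon$. The first-order term in the Taylor expansion of $\psi_{T,t}$ therefore has zero mean. By Lemma 2 with $i=3$, the remainder is at most $C\epsilon^2b_T(t)\big(\sum_{t'}b_T(t')\big)^2$. Combining this with the bound on $\psi_{T,t}$ itself and with Eq. 27,

$$\Big\|\frac{\mathbf g}{1-\gamma}-\nabla J\Big\|\le C\sum_{T\ge0}\Lambda_*^{-(\alpha+\beta-1)T}\min\big(1,\ \epsilon^2\Lambda_*^{2T}\big).$$

Split the sum where $\Lambda_*^T=1/\epsilon$. The later terms add up to $O(\epsilon^{\alpha+\beta-1})$. The earlier terms are $\epsilon^2$ times a geometric progression of ratio $\Lambda_*^{3-\alpha-\beta}$, with $O(\log(1/\epsilon))$ terms. The three cases of Eq. 9 follow according as this ratio is greater than, equal to or less than one. ∎
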